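# ADAPTIVELY SHAPED SIMULTANEOUS PERTURBATION AND A TRACE-NORM LAW FOR INVERTING AN ILL-CONDITIONED UNKNOWN LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear system with $n$ inputs, $m\ge n$ outputs and singular values $s_i>0$ is measured at inputs of norm at most one, under standard Gaussian noise. Put $\nu=\sum s_i^{-1}$ and $\tau=\sum s_i^{-2}$, and suppose that $\nu^2\ge n$. Up to logarithmic factors, $(\nu^2+(m-n)\tau)/\varepsilon^2$ measurements are necessary and sufficient to learn its least-square gain matrix to a small relative Frobenius error $\varepsilon$. To solve a square system for one desired output, with a solution of norm at most one, the number is $\nu^2+\tau/\varepsilon^2$. Necessity holds for every spectrum, in the worst case over systems having that spectrum within a factor of two. Sufficiency is attained by a simultaneous perturbation procedure that learns the shape of its own perturbation. With predetermined perturbations, the gain matrix requires at least order $m\tau/\varepsilon^2$ measurements, which can be almost $n$ times more.

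**Keywords.** Adaptive Robbins-Monro Procedure, Simultaneous Perturbation, Least-square Approximation, Ill-conditioned System, Minimax Lower Bound

## 1. INTRODUCTION

Let a static system have an unknown $m\times n$ matrix $A$ of rank $n$. At time $t$ we choose an input $u_t$, using the past data, and measure

$$z_t=Au_t+\psi_t,\qquad \|u_t\|\le1,\tag{1}$$

where $\psi_t$ is noise. For a desired output $r$, the least-square input and its residual are

$$u_*=A^+r,\qquad \rho=\|Au_*-r\|,\qquad A^+=(A^\top A)^{-1}A^\top.$$

We call $A^+$ the gain matrix. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the trace norm.

Adaptive Robbins-Monro procedures estimate the gain while they update the input (Nevel'son et al.(1973), Wei(1987)). Maeda et al.(1994) used the simultaneous perturbation of Spall(1992) for this purpose, also for nonlinear systems. Their procedure makes two measurements per iteration in any dimension. This leaves open how many measurements are needed in total, and whether that perturbation is the right one.

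We answer these questions for linear systems, with no restriction on the condition number. Let $s_1\le\dots\le s_n$ be the singular values of $A$, and define

$$\nu=\|A^+\|_*=\sum_i s_i^{-1},\qquad \tau=\|A^+\|_F^2=\sum_i s_i^{-2},\qquad \chi=\nu^2+(m-n)\tau.\tag{2}$$

For a square system, the classical asymptotic squared error after $T$ measurements is $\tau/T$. We show that this rate begins at $T\approx\nu^2$, up to logarithmic factors and provided that $\nu^2\ge n$. Before that time, the worst-case error of every procedure is of constant order.

Earlier theory does not locate this time. The analyses of averaged procedures assume that a stabilizing gain is given (Polyak et al.(1992), Mou et al.(2020)). Wagenmaker et al.(2021) obtain instance-optimal experiment designs for linear systems, after a burn-in period that is not claimed to be optimal. Yu et al.(2023) find the counterpart of $\nu^2$ as the asymptotic constant for minimizing a quadratic function from scalar measurements. The lower bounds of Braverman et al.(2020) and Halikias et al.(2026) concern exact products, of which $n$ always suffice.

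The usual perturbation argument asks for an estimate $K$ with $\|K-A\|<s_1$. With isotropic inputs this takes order $mn/s_1^2$ measurements. Our procedure works much earlier, when the error of $K$ along the weakest direction may still be far larger than the response in that direction.

## 2. MAIN ALGORITHM AND THEOREMS

First, we define a *shaped estimate* of $A$. Let $S=\sum_i\lambda_iq_iq_i^\top$ be positive definite with trace one and orthonormal $q_i$. Let $N\ge n$ be a power of two, and let $(\xi_t^{(i)})$ consist of $n$ columns of an $N\times N$ Hadamard matrix, as in Bhatnagar et al.(2003). We measure at the unit vectors $v_t=\sum_i\sqrt{\lambda_i}\,\xi_t^{(i)}q_i$, $t\le N$. Since $\sum_tv_tv_t^\top=NS$,

$$K(S,N):=\sum_tz_tv_t^\top(NS)^{-1}=A+Z(NS)^{-1/2},\tag{3}$$

where $Z$ has independent standard normal entries under condition [2] below. In the basis $(q_i)$, this is the usual mean of simultaneous perturbation quotients.

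The algorithm is given the budget $T$ and a bound $L\ge\max(1,\|A\|)$. Put

$$\ell=\lceil\log_2(2mL^2T)\rceil.$$

Let $N$ and $N'$ be the largest powers of two not exceeding $T/(6\ell)$ and $T/4$.

Second, we learn the shape. Start from $S_0=I/n$. For $j=0,\dots,\ell-1$, take a fresh $K=K(S_j,N)$ and set $\mu_j=2^{-j}L^2$,

$$H_j=K^\top K+\mu_jI,\qquad S_{j+1}=\frac12S_j+\frac14\,\frac{H_j^{-1/2}}{\operatorname{tr}H_j^{-1/2}}+\frac14\,\frac{H_j^{-1}}{\operatorname{tr}H_j^{-1}}.\tag{4}$$

Successive halving of a regularizer is a device from spectral sparsification (Kapralov et al.(2014)).

Finally, we update the input. Start from $x_0=0$, and put $N_j=N$ for $j<\ell$ and $N_\ell=N'$. For $j=0,\dots,\ell$, take a fresh $K_j=K(S_\ell,N_j)$. Measure $N_j$ times at $x_j/\max(1,\|x_j\|)$, and let $\bar z_j$ be the mean output multiplied by $\max(1,\|x_j\|)$. Then set

$$x_{j+1}=x_j-K_j^+(\bar z_j-r).\tag{5}$$

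The algorithm returns the gain $\hat X=K_\ell^+$ and the projection $\hat u$ of $x_{\ell+1}$ on the unit ball. It uses $3\ell N+2N'\le T$ measurements.

**Conditions**

[1] The system is (1), with $m\ge n$ and $\operatorname{rank}A=n$.

[2] The $\psi_t$ are independent $N(0,I_m)$ vectors.

Any known noise level is reduced to [2] by scaling. Below, $c$ and $C$ denote positive absolute constants. The loss of a gain matrix is

$$\mathcal L=\min\{1,\ \|\hat X-A^+\|_F^2/\|A^+\|_F^2\}.$$

**Theorem 2.1** Assume [1], [2] and $T\ge C\ell(\ell\chi+n)$. Then the algorithm satisfies

$$\mathrm E\,\mathcal L\le C\chi/T.$$

If $\|u_*\|\le1$, it also satisfies

$$\mathrm E\|\hat u-u_*\|^2\le C(\tau+\rho^2\tau^2)/T.$$

For the lower bounds, fix any $0<s_1\le\dots\le s_n$ and define $\nu,\tau,\chi$ by (2). Let $\mathcal A(s)$ be the set of $m\times n$ matrices whose $i$-th singular value lies in $[s_i/2,2s_i]$ for every $i$. Procedures may be adaptive and randomized, and may know $s$.

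**Theorem 2.2** Under [1] and [2], every procedure with $T$ measurements satisfies

$$\sup_{\mathcal A(s)}\mathrm E\,\mathcal L\ge c\min(1,\chi/T).$$

If its inputs do not depend on the measured outputs, then $\chi$ can be replaced by $m\tau$.

**Theorem 2.3** Assume [1] and [2], and fix $\rho\ge0$. For a procedure that knows $r$ and makes $T$ measurements, let $\mathcal R$ be the supremum of $\mathrm E\|\hat u-u_*\|^2$ over $A\in\mathcal A(s)$ and $r$ with $\|u_*\|\le1$ and residual at most $\rho$. Then

(a) $\mathcal R\ge c\min(1,\tau/T)$;

(b) $\mathcal R\ge c\min(1,\rho^2\tau^2/T)$, if $m>n$ and $T\ge\nu^2$;

(c) $\mathcal R\ge c$, if $T\le c\nu^2/\log(2n)$.

Once $T\ge C\ell(\ell\chi+n)$, both bounds of Theorem 2.1 are therefore optimal up to absolute constants whenever they are below one. The theorems also give the following counts.

**Corollary 2.4** Assume [1], [2], $\nu^2\ge n$ and $\varepsilon\le c$. Up to factors polynomial in $\ell$, the least number of measurements that guarantees $\mathrm E\,\mathcal L\le\varepsilon^2$ on $\mathcal A(s)$ is $\chi/\varepsilon^2$. If moreover $m-n\le\nu^2/\tau+\varepsilon^{-2}$, the least number that guarantees $\mathcal R\le\varepsilon^2$ is, up to such factors,

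$$\nu^2+(\tau+\rho^2\tau^2)/\varepsilon^2,$$

where $\rho=0$ for $m=n$.

For the last lower bound, use (a) and (c), and apply (b) to the budget $\max(T,\lceil\nu^2\rceil)$.

For a linear system, the differences from which Maeda et al.(1994) compute their gain depend only on the predetermined perturbations and the noise. Under the input bound in (1), the second assertion of Theorem 2.2 therefore applies to that gain.

## 3. PROOF OF THE UPPER BOUND

For $\mu\ge0$, let $X_\mu$ be the pseudo-inverse of the stacked matrix $\binom{A}{\sqrt\mu I}$. Then $G_\mu:=X_\mu X_\mu^\top=(A^\top A+\mu I)^{-1}$. We identify $X_0$ with $A^+$.

The next lemma replaces operator-norm perturbation theory. We add the noise along a Brownian path, as is done for resolvents of random matrices (von Soosten et al.(2019)).

**Lemma 3.1** Let $K=A+Z\Sigma^{1/2}$, with $\Sigma$ positive definite and $Z$ standard Gaussian. Write $X=X_\mu$ and $G=G_\mu$, and define $\hat X$ like $X$ with $K$ in place of $A$. Suppose that

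$$\|\Sigma^{1/2}X\|_F^2\le a,\qquad\|\Sigma^{1/2}X\|^2\le b,\qquad \eta:=a+b(m-n+\mu\|X\|_F^2)\le c_0/p,$$

where $p\ge\max(2,\log_2 2m)$ and $c_0$ is a small absolute constant. Then, on an enlarged probability space, there is a random matrix $\tilde X$ with the following properties.

(i) With probability at least $1-4^{-p}$, we have $\tilde X=\hat X$, and $D=\hat X-X$ satisfies

$$\|D\|_F\le\frac{\|X\|_F}{10},\quad\|D\|_*\le\frac{\|X\|_*}{10},\quad\|\Sigma^{1/2}D\|_F\le\frac{\sqrt a}{10},\quad\|\Sigma^{1/2}D\|\le\frac{\sqrt b}{10}.\tag{6}$$

(ii) $\mathrm E(\tilde X-X)(\tilde X-X)^\top\preceq C\eta G$.

(iii) If $\mu=0$ and $A^\top e=0$, then $\mathrm E\,\tilde Xee^\top\tilde X^\top\preceq Cb\|e\|^2G$.

*Proof.* Let $\Omega$ project $\Re^{m+n}$ on its first $m$ coordinates, and let $Z_t$ be an $(m+n)\times n$ matrix Brownian motion. Put

$$B_t=\binom A{\sqrt\mu I}+\Omega Z_t\Sigma^{1/2},\qquad X(t)=B_t^+,$$

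so that we may take $\hat X=X(1)$. Stop the process at time $1$, or earlier when $D=X(t)-X$ first gives equality in one of the bounds (6). Let $\tilde X$ be the stopped value. Until then $X(t)$ is bounded, so $B_t$ has full column rank.

Write $P=I-B_tX(t)$, $W=\Sigma^{1/2}X(t)$, $Q=W^\top W$ and

$$a_t=\operatorname{tr}Q,\qquad b_t=\|Q\|,\qquad k_t=\operatorname{tr}\Omega P=m-n+\mu\|X(t)\|_F^2.$$

Before stopping, $b_t\le\min(a_t,1.21b)$ and $a_t+k_tb_t\le2\eta$. We have

$$M:=\begin{pmatrix}I&B_t\\B_t^\top&0\end{pmatrix},\qquad R:=M^{-1}=\begin{pmatrix}P&X(t)^\top\\X(t)&-X(t)X(t)^\top\end{pmatrix}.$$

Itô's formula reads $dR=-R\,dM\,R+R\,dM\,R\,dM\,R$. Use the rules $dZ\,V\,dZ=V^\top dt$, $dZ\,V\,dZ^\top=(\operatorname{tr}V)I\,dt$ and $dZ^\top V\,dZ=(\operatorname{tr}V)I\,dt$. The lower left block gives

$$dX(t)=X(t)\big(-\Omega\,dZ\,W+W^\top dZ^\top\Omega P+\Lambda\,dt\big),\tag{7}$$

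$$\Lambda=-a_t\Omega P+\Omega Q-Q\Omega P-k_tQ,\qquad\|\Lambda\|\le6\eta.$$

Fix $v\in\Re^n$, and let $y_t$ be the stopped row vector $v^\top X(t)$. The two martingale terms in (7) are orthogonal because $WP=0$. Hence the total quadratic variation of $y_t$ grows at rate at most $(a_t+k_tb_t)\|y_t\|^2$.

Let $\delta_q$ be the $L^q$ norm of $\sup_t\|y_t-y_0\|$, which is finite. The Burkholder-Davis-Gundy inequality, whose constant is $C\sqrt q$ in every dimension, gives $\delta_q\le(C\sqrt{q\eta}+6\eta)(\|y_0\|+\delta_q)$. Therefore

$$\delta_q\le C\sqrt{q\eta}\,\|v^\top X\|\qquad(2\le q\le p).\tag{8}$$

The case $q=2$ is (ii).

For (i), apply (8) row by row and use Minkowski's inequality. This bounds the $L^p$ norms of $\sup\|D\|_F$ and $\sup\|\Sigma^{1/2}D\|_F$ by $C\sqrt{p\eta}\,\|X\|_F$ and $C\sqrt{p\eta a}$. If $v_i$ are the left singular vectors of $X$, then $\|D\|_*\le\sum_i\|v_i^\top D\|$ and $\sum_i\|v_i^\top X\|=\|X\|_*$. So the $L^p$ norm of $\sup\|D\|_*$ is at most $C\sqrt{p\eta}\,\|X\|_*$. By Markov's inequality, each of the first three bounds in (6) is reached with probability at most $(C\sqrt{c_0})^p$.

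For the fourth bound we use the matrix Freedman inequality (Tropp(2011)) in a continuous form. If a continuous $d_1\times d_2$ martingale $V$ starts at zero, and both $dV\,dV^\top$ and $dV^\top dV$ are at most $\sigma^2I\,dt$, then

$$\Pr\Big(\sup_{t\le1}\|V_t\|\ge x\Big)\le(d_1+d_2)e^{-x^2/(2\sigma^2)}.$$

Indeed, for the symmetric dilation $\bar V$, Itô's formula shows that $e^{-\lambda^2\sigma^2t/2}\operatorname{tr}e^{\lambda\bar V_t}$ is a supermartingale.

The martingale terms of $dW$ are $-W\Omega\,dZ\,W$ and $WW^\top dZ^\top\Omega P$. Their variation rates are at most $\max(a_tb_t,k_tb_t^2)\le3\eta b$. The drift has norm at most $7\eta\sqrt b$. So the fourth bound is reached with probability at most $Cme^{-c/\eta}$. This proves (i) for small $c_0$.

For (iii), discard the zero rows, so that $\Omega=I$ and $y_tP=0$, $QP=0$. Let $P_0$ project on $\ker A^\top$, whose dimension $k=m-n$ we may assume positive. By (7),

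$$d(y_tP_0)=-y_t\,dZ\,WP_0+y_tW^\top dZ^\top PP_0+(1-k)y_tQP_0\,dt.$$

The variation rate is at most $Ckb\|y_t\|^2$, and the drift has norm at most $Ckb\|y_t\|$. Since $y_0P_0=0$ and $kb\le1$, we get $\mathrm E\|v^\top\tilde XP_0\|^2\le Ckb\,v^\top Gv$.

The law of the noise and the stopping rule are invariant under orthogonal maps of the outputs that fix the range of $A$ pointwise. Hence $\mathrm E(v^\top\tilde Xe)^2=\|e\|^2\,\mathrm E\|v^\top\tilde XP_0\|^2/k$, and (iii) follows. ∎

*Proof of Theorem 2.1.* Call a shape $S$ *$\gamma$-good for $\mu$* if

$$\|S^{-1/2}X_\mu\|_F\le\gamma\|X_\mu\|_*,\qquad\|S^{-1/2}X_\mu\|\le\gamma\|X_\mu\|_F.$$

If $G_\mu\preceq G_{\mu'}\preceq2G_\mu$, a $\gamma$-good shape for $\mu$ is $\sqrt2\gamma$-good for $\mu'$. Since $\|A\|\le L$, the shape $S_0$ is $\sqrt2$-good for $\mu_0$.

Suppose that $S_j$ is $4$-good for $\mu_j$. Apply Lemma 3.1 with $p=\ell$ and

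$$\Sigma=(NS_j)^{-1},\qquad a=16\|X\|_*^2/N,\qquad b=16\|X\|_F^2/N.$$

Since $\sqrt\mu\,\|X\|_F^2\le\|X\|_*\le\nu$ and $\|X\|_F^2\le\tau$, we have $\eta\le32\chi/N$. The assumption on $T$ gives $\eta\le c_0/\ell$ and $N\ge n$.

Now $H_j^{-1}=\hat X\hat X^\top$, and $S_{j+1}$ dominates each of the three terms in (4). On the event (6), it follows that

$$\|S_{j+1}^{-1/2}X\|_F\le2\|\hat X\|_*+\sqrt2\,\|S_j^{-1/2}D\|_F\le(2.2+0.4\sqrt2)\|X\|_*,$$

$$\|S_{j+1}^{-1/2}X\|\le2\|\hat X\|_F+\sqrt2\,\|S_j^{-1/2}D\|\le(2.2+0.4\sqrt2)\|X\|_F.$$

Thus $S_{j+1}$ is $2.8$-good for $\mu_j$, and so $4$-good for $\mu_{j+1}$. Since $\mu_{\ell-1}\le1/T\le s_1^2$, the last shape $S_\ell$ is also $4$-good for $0$.

Condition on such an $S_\ell$. Lemma 3.1 applies to each $K_j$, with $\eta\le16\chi/N_j$ and $b=16\tau/N_j$. Replace each $K_j^+$ by its stopped version $\tilde X_j$. The probability that any application of (i) in this proof fails is at most

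$$(2\ell+1)4^{-\ell}\le1/(L^2T)\le\tau/T.$$

Both losses are bounded, so these failures contribute at most $C\tau/T$. The first assertion is now the trace of (ii) for $j=\ell$.

For the second assertion, put $d_j=x_j-u_*$, $e=r-Au_*$ and $\bar\psi_j=\bar z_j-Ax_j$ in the modified recursion. Then

$$d_{j+1}=-(\tilde X_j-A^+)Ad_j+\tilde X_je-\tilde X_j\bar\psi_j,$$

and $\tilde X_j$ is independent of $(d_j,\bar\psi_j)$. Let $\gamma_j$ be the least number with $\mathrm E\,d_jd_j^\top\preceq\gamma_jG_0$. Then $\gamma_0\le L^2$ and

$$\mathrm E\,Ad_jd_j^\top A^\top\preceq\gamma_jI,\qquad\mathrm E\,\bar\psi_j\bar\psi_j^\top\preceq(2+2\tau\gamma_j)I/N_j.$$

By (ii), (iii) and $\tau\le\chi$,

$$\gamma_{j+1}\le C(\chi\gamma_j+1+\tau\rho^2)/N_j.$$

The assumption on $T$ makes $C\chi/N\le1/2$. Hence $\chi\gamma_\ell\le\chi2^{-\ell}L^2+1+\tau\rho^2\le2+\tau\rho^2$. The last step has $N_\ell\ge T/8$, so

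$$\mathrm E\|d_{\ell+1}\|^2\le\tau\gamma_{\ell+1}\le C\tau(1+\tau\rho^2)/T.$$

Projection on the unit ball does not increase the error. ∎

## 4. PROOFS OF THE LOWER BOUNDS

In this section $D=\operatorname{diag}(s_i)$. Matrices and desired outputs are padded with zero rows to height $m$.

### 4.1 The gain matrix

*Proof of Theorem 2.2.* Project the estimate on the Frobenius ball of radius $2\sqrt\tau$. Its squared error is then at most $16\tau\mathcal L$ on $\mathcal A(s)$. So it suffices to bound $\mathrm E\|\hat X-A^+\|_F^2/\tau$ from below. We use a van Trees inequality on the orthogonal group, in the manner of Mermin et al.(1966).

Let $o_1,\dots,o_m$ be the columns of a Haar orthogonal matrix, and let $Au=\sum_{i\le n}s_iu^{(i)}o_i$. Let $\bar o_i$ be the posterior mean of $o_i$, and put

$$q_i=\mathrm E\|\bar o_i\|^2=\mathrm E\,o_i^\top\bar o_i,\qquad\pi_i=s_i^{-2}/\tau,\qquad\beta_i=s_i^2\,\mathrm E\sum_t(u_t^{(i)})^2,$$

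with $\beta_j=0$ for $j>n$. The normalized Bayes risk is $\sum_i\pi_i(1-q_i)$, and $\sum_i\pi_i\beta_i\le T/\tau$.

Rotate the pair $(o_i,o_j)$, so that $\dot o_j=o_i$ and $\dot o_i=-o_j$. The score $\sum_t\psi_t^\top\dot Au_t$ has second moment $\beta_i+\beta_j$. Haar measure is invariant, so integration by parts gives $q_i=-\mathrm E[(o_j^\top\bar o_i)\cdot\text{score}]$. Hence

$$q_i^2\le(\beta_i+\beta_j)\,\mathrm E(o_j^\top\bar o_i)^2.$$

Also $\sum_{j\ne i}\mathrm E(o_j^\top\bar o_i)^2\le q_i-q_i^2$. Therefore

$$1-q_i\ge\tfrac12\min(1,\zeta_i),\qquad\zeta_i=\sum_{j\le m,\ j\ne i}\frac1{\beta_i+\beta_j}.\tag{9}$$

The indices with $\beta_i\le2T/\tau$ have $\pi$-weight at least $1/2$. By the Cauchy-Schwarz inequality, $\sum_{j\le n}(2T/\tau+\beta_j)^{-1}\ge\nu^2/(3T)$. For these indices,

$$\zeta_i\ge\frac{\nu^2}{3T}+\frac{(m-n-1)\tau}{2T}\ge\frac{\chi/3-\tau/2}{T}.$$

This proves the first assertion when $\chi\ge2\tau$.

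Otherwise $\nu^2<2\tau$, and $\tau\le\nu/s_1$ gives $\pi_1>1/2$. Compare $D$ with the matrix in which $s_1$ is replaced by $(1-\epsilon)s_1$, where $\epsilon=\frac12\min(1,1/(s_1\sqrt T))$. The Kullback divergence is at most $1/8$, and the gains differ by at least $\epsilon/s_1$. Le Cam's two-point bound gives a normalized risk of at least $c\epsilon^2\ge c\min(1,\chi/T)$.

For predetermined inputs, rotate the input coordinates so that $\mathrm E\sum_tu_tu_t^\top$ has constant diagonal. Then $\beta_i\le s_i^2T/n$. If $\pi_1>1/2$, the two-point argument applies with $T/n$ in place of $T$. If $\pi_1\le1/2$, the indices with $\sum_{j>i}\pi_j\ge1/4$ have weight at least $1/4$, and they satisfy $\zeta_i\ge n\tau/(8T)$. In both cases the risk is at least $c\min(1,n\tau/T)$. Together with $\chi\ge(m-n)\tau$, this proves the second assertion. ∎

### 4.2 One desired output for an orthogonal system

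A procedure that serves only one desired output can concentrate its inputs near its current guess. The next lemma shows that this does not remove the initial cost.

**Lemma 4.1** There are absolute constants $c_1>0$ and $d_*$ with the following property. Let $O$ be a Haar orthogonal matrix of order $d\ge d_*$, and let $r$ be a fixed unit vector. A procedure chooses bounded inputs $w_1,\dots,w_T$ adaptively and measures $Ow_t+\psi_t$. If $\mathrm E\sum_t\|w_t\|^2\le c_1d^2$, then every estimator of $O^\top r$ has mean squared error at least $c_1$.

The idea is as follows. If $O$ had a unit left null vector $p$, the posterior mean of $pp^\top$ would be a martingale of trace one that records the unreachable outputs. There is no such vector, but we construct a matrix $\Pi$ with these properties up to an exponentially small error. The matrix integral below is the orthogonal analogue of the one studied by Brézin et al.(1980), and we work in what they call the strong-coupling regime.

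We use two classical facts (Muirhead(1982), Theorem 7.4.1 and Section 7.5). Let $C_k$ be the upper left $d\times d$ corner of a Haar orthogonal matrix of order $d+k$. First,

$$\mathrm E\exp\operatorname{tr}(C_k^\top Y)=F_k(YY^\top),\qquad F_k(W)={}_0F_1\big(\tfrac{d+k}2;\tfrac W4\big),$$

and $F_k$ is entire. Second, as a function of the eigenvalues $\lambda_i$ of $W$, $F_k$ is, up to a constant factor, the only symmetric solution analytic at zero of

$$4\lambda_i\partial_i^2\Phi+2(k+1)\partial_i\Phi+2\sum_{j\ne i}\frac{\lambda_i\partial_i\Phi-\lambda_j\partial_j\Phi}{\lambda_i-\lambda_j}=\Phi\qquad(i=1,\dots,d).\tag{10}$$

*Proof of Lemma 4.1.* Write $F=F_0$, and let $F'$ be its symmetric gradient. Put $Y=\sum_tz_tw_t^\top$ and $W=YY^\top$. The posterior density of $O$ is proportional to $\exp\operatorname{tr}(O^\top Y)$. Hence the posterior mean is

$$\bar O=\Pi Y,\qquad\Pi:=2F'(W)/F(W).$$

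The Bayes risk is $\mathrm E(1-\|\bar O^\top r\|^2)$. The matrix $\Pi$ commutes with $W$ and has eigenvalues $\phi_i=2\partial_i\log F$.

*Step 1: elementary bounds.* At $Y=\operatorname{diag}(y_i)$, the function $\log F_k$ is even and convex in each $y_i$. Its first two derivatives in $y_i$ are bounded by one. Thus

$$0\le2\partial_i\log F_k\le\min(1,\lambda_i^{-1/2}).\tag{11}$$

The corner $C_4$ has the law of $OV$, where $V$ is independent of $O$, $0\preceq V\preceq I$ and $\operatorname{rank}(I-V)\le4$. Such a $V$ is a convex combination of orthogonal matrices. Jensen's inequality and $\|I-V\|_*\le4$ give

$$e^{-4\|Y\|}\le F_4/F\le1.\tag{12}$$

*Step 2: a formula for $1-\operatorname{tr}\Pi$.* Let $\nabla_w$ and $\Delta_w$ be the gradient and Laplacian at $x=0$ along $Y+xw^\top$, $x\in\Re^d$. Put $h=Yw$. For a function $\Phi$ of $W$, the chain rule gives

$$\Delta_w\Phi=2\|w\|^2\operatorname{tr}\Phi'+\mathcal D_h\Phi.$$

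Here $\mathcal D_h$ is the sum over $i$ of the second derivatives in the directions $e_ih^\top+he_i^\top$. For fixed $h$ it has constant coefficients.

Since $\|Ow\|=\|w\|$, we have $\Delta_wF=\|w\|^2F$. Put $U=F-2\operatorname{tr}F'$. For $W\succ0$ and every $h$, we obtain

$$\mathcal D_hF=(h^\top W^{-1}h)\,U.\tag{13}$$

Differentiate (13) in a symmetric direction $B$, with $h$ fixed. With $F_B=\operatorname{tr}(BF')$ and $g=W^{-1}h=Y^{-\top}w$, the result is

$$(\Delta_w-\|w\|^2)F_B=-(g^\top Bg)\,U.\tag{14}$$

The choice $B=I$ gives $(\Delta_w-\|w\|^2)U=2\|g\|^2U$.

By (13) with diagonal $W$ and $h=e_i$, the function $U$ vanishes when $\lambda_i=0$. So $U=(\det W)\Phi$, with $\Phi$ entire and symmetric in the eigenvalues. Since $\det(Y+xw^\top)=(1+g^\top x)\det Y$, the equation for $U$ becomes

$$\Delta_w\Phi+4g^\top\nabla_w\Phi=\|w\|^2\Phi.$$

Take $Y=\operatorname{diag}(\sqrt{\lambda_j})$ and $w=e_i$. By second-order perturbation of the eigenvalues, $\Delta_w\Phi$ is the left side of (10) with $k=0$. Also $4g^\top\nabla_w\Phi=8\partial_i\Phi$. So $\Phi$ solves (10) with $k=4$, and for some constant $\kappa$,

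$$\delta(W):=1-\operatorname{tr}\Pi=U/F=\kappa\,(\det W)\,F_4/F.\tag{15}$$

At $Y=dI$, (11) gives $0\le\delta\le1$. Then (12) gives $0\le\kappa\le(e^2/d)^{2d}$.

*Step 3: a bound on the posterior mean.* Put $\beta=d/50\ge1$, and suppose that $\|Y\|_*\le\beta d$. For $0\le x\le\beta^2$, the inequality of arithmetic and geometric means gives

$$\kappa\det(W+(x+1)I)\le\kappa(3\beta)^{2d}\le4^{-d}.\tag{16}$$

By (11), (12) and (15), $|\partial_i\delta(W+xI)|$ is at most the left side of (16). Moreover

$$\frac d{dx}\phi_i(W+xI)=\sum_j\partial_j\phi_i=\sum_j\partial_i\phi_j=-\partial_i\delta.$$

Integrate this, and apply (11) at $W+\beta^2I$. We obtain $\phi_i(W)\le(\lambda_i+\beta^2)^{-1/2}+\beta^24^{-d}$. Hence $\Pi(W+\beta^2I)\Pi\preceq(1+d^44^{-d})^2I$, and

$$1-\|\bar O^\top r\|^2\ge\beta^2(r^\top\Pi r)^2-3d^44^{-d}.\tag{17}$$

*Step 4: $\Pi$ is almost a martingale.* Realize the measurements in continuous time as $dz=Ow\,dt+d\psi$, where $\psi$ is a Brownian motion and each input is held for unit time. Put

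$$Y_t=\int_0^tdz\,w^\top,\qquad\mathcal E_t=\int_0^t\|w\|^2.$$

The density of the data with respect to pure noise is $e^{-\mathcal E_t/2}F(Y_tY_t^\top)$. Under pure noise, $Y_t$ has generator $\frac12\Delta_w$.

Let $\theta$ be the smaller of $T$ and the first time at which $\|Y_t\|_*=\beta d$. Apply Itô's formula under pure noise to $2e^{-\mathcal E_t/2}F_B$ with $B=rr^\top$, and change the measure back. Since $\Pi_0=I/d$, (14) gives

$$\mathrm E\,r^\top\Pi_\theta r=\frac1d-\mathrm E\int_0^\theta(r^\top g)^2\delta\,dt\ge\frac1d-c_1d^24^{-d}.\tag{18}$$

Here we used $\|g\|^2\delta\le\kappa\|w\|^2\det(W+I)$ and (16). The integrand extends continuously to singular $Y$.

Finally, $Y_t=O\int ww^\top dt+\int d\psi\,w^\top$. By Doob's inequality,

$$\mathrm E\sup_t\|Y_t\|_*\le\mathrm E\,\mathcal E_T+2d\sqrt{\mathrm E\,\mathcal E_T}\le3\sqrt{c_1}\,d^2.$$

So $\Pr(\theta<T)\le150\sqrt{c_1}$. By (17), (18) and Jensen's inequality, the Bayes risk is at least

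$$50^{-2}(1-d^34^{-d})^2-3d^44^{-d}-150\sqrt{c_1}.$$

This exceeds $c_1$ for large $d_*$ and small $c_1$. ∎

### 4.3 One desired output for an arbitrary spectrum

We use a weighted form of Assouad's lemma (see Tsybakov(2009), Chapter 2). Let the parameter be $(\omega_i\alpha_i)_i$, with uniform signs $\omega_i$. Average the Kullback divergence caused by flipping $\omega_i$ over $\omega$, and over $i$ with weights proportional to $\alpha_i^2$. If this average is at most $1/2$, the Bayes squared error is at least $\frac14\sum\alpha_i^2$. This follows from the two-point bound in each coordinate and the inequalities of Pinsker and Jensen.

*Proof of Theorem 2.3.* (a) Take

$$A=D(I+\vartheta e_1^\top),\qquad r=De_1/2,\qquad\vartheta_i=\frac{\omega_i}{4s_i\sqrt{\max(T,\tau)}}.$$

Then $\|\vartheta\|\le1/4$, so $A\in\mathcal A(s)$. The residual is zero and $u_*=\frac12(e_1-\vartheta/(1+\vartheta_1))$. Thus $\|u_*\|\le1$, and $\vartheta$ is a Lipschitz function of $u_*$ with an absolute constant. Each flip has divergence at most $2s_i^2\vartheta_i^2T\le1/8$. Hence $\mathcal R\ge c\|\vartheta\|^2$, which is (a).

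(b) Let $k=\min(n,\lfloor T/\tau\rfloor)\ge1$ and $x=\sum_{i\le k}s_i^{-1}$. If $k<n$, then

$$\sum_{i>k}s_i^{-2}\le\frac{x(\nu-x)}k\le\frac{\nu^2}{4k}\le\frac\tau2.$$

So $\sum_{i\le k}s_i^{-2}\ge\tau/2$ in every case. Put $\vartheta_i=\frac14\omega_is_i\sqrt{\tau/T}$ for $i\le k$, and $\vartheta_i=0$ otherwise. Take

$$A=\binom D{\vartheta^\top},\qquad r=\rho'e_{n+1},\qquad\rho'=\min(\rho,\sqrt T/\tau).$$

The number $\|D^{-1}\vartheta\|^2\le1/16$ does not depend on $\omega$. Hence $A\in\mathcal A(s)$, and

$$u_*=\rho'D^{-2}\vartheta/(1+\|D^{-1}\vartheta\|^2)$$

ranges over the vertices of a box, with $c\rho'^2\tau^2/T\le\|u_*\|^2\le1$. The residual is at most $\|r\|\le\rho$. A flip has divergence $2\vartheta_i^2\,\mathrm E\sum_t(u_t^{(i)})^2$. With weights proportional to $s_i^{-2}$, $i\le k$, the average is at most $1/4$. This gives (b).

(c) For $b=0,1,\dots$, let $\sigma_b=2^bs_1$, and let $d_b$ count the $s_i$ in $[\sigma_b,2\sigma_b)$. Put $h_b=d_b^2/\sigma_b^2$ and $h=\sum_{d_b\ge d_*}h_b$.

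The groups with $2^b>n$ contribute at most $1/s_1\le\sqrt{h_0}$ to $\nu$. The groups with $d_b<d_*$ contribute at most $4d_*\tau$ to $\sum h_b$. By the Cauchy-Schwarz inequality,

$$\nu^2\le4\log_2(2n)\,(h+4d_*\tau).$$

So the assumption of (c) implies $T\le\tau$ or $T\le c_1h/2$. The first case is covered by (a).

In the second case, let $A$ be block diagonal with blocks $\sigma_bO_b$, where the $O_b$ are independent Haar matrices of order $d_b$. Then $A\in\mathcal A(s)$. Give $r$ a fixed component of norm $\sigma_b\sqrt{h_b/h}$ in each block with $d_b\ge d_*$, and zero components elsewhere. The residual is zero and $\|u_*\|=1$.

Let $u_{t,b}$ be the part of $u_t$ in block $b$, and put $\mathcal E_b=\sigma_b^2\sum_t\|u_{t,b}\|^2$. Then

$$\sum_{d_b\ge d_*}\frac{h_b}h\cdot\frac{\mathrm E\,\mathcal E_b}{d_b^2}\le\frac Th\le\frac{c_1}2.$$

Thus the blocks with $\mathrm E\,\mathcal E_b\le c_1d_b^2$ carry at least half of the weights $h_b/h$. Apply Lemma 4.1 to each of them, treating the other blocks and their noise as internal randomness of the procedure. We obtain $\mathcal R\ge c_1/2$. ∎

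## 5. EXAMPLES

Both examples have $m=n+1$. The lower bounds refer to the worst case over the corresponding class $\mathcal A(s)$.

First, let $A$ be the difference matrix, $(Au)^{(i)}=u^{(i)}-u^{(i-1)}$ with $u^{(0)}=u^{(n+1)}=0$. Then

$$s_i=2\sin\frac{\pi i}{2n+2},\qquad\tau=\frac{n(n+2)}6,\qquad\nu\asymp n\log n.$$

For a fixed small relative error of the gain, the numbers of measurements are as follows.

| Method | Measurements |
|---|---|
| Isotropic estimate with $\lVert K-A\rVert<s_1$ | order $n^4$ |
| Any predetermined perturbation | at least $cn^3$ |
| Algorithm (3)–(5) | $O(n^2\log^4n)$ |
| Any procedure | at least $cn^2\log^2n$ |

Measuring the weakest singular value alone takes order $s_1^{-2}\asymp n^2$ measurements, even when its singular vectors are known. Up to logarithms, the whole system is inverted for that price.

Second, extend the example of Maeda et al.(1994) to $n$ inputs. Its singular values are $1,\dots,1,\sqrt3$, so $\nu\asymp\tau\asymp n$. For a reachable desired output with $\|u_*\|\le1$, the worst-case squared error is at least $c$ until $T=cn^2/\log n$. It is at most $Cn/T$ from $T=Cn^2\log^2n$ on. It therefore falls by a factor of order at least $n$ while the budget grows only by logarithmic factors.

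## 6. CONCLUSION

For linear systems under Gaussian noise, the number of measurements is governed by the trace norm and the Frobenius norm of the gain matrix. Simultaneous perturbation attains the counts of Corollary 2.4, up to logarithmic factors, when its shape is learned from the data. A predetermined shape can lose a factor of almost $n$ in learning the gain.

Three matters are not settled here. Logarithmic gaps remain in the time at which the optimal rates begin. For a single desired output at moderate accuracy, the bounds do not match when $m-n$ is much larger than $\nu^2/\tau$. Nonlinear systems are not covered.
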